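# When Finitely Many Noisy Samples Suffice: Probability Flow of Minimum-Norm Shallow Denoisers without the Ball Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

On orthogonal data, the probability flow of minimum-norm shallow ReLU denoisers is known to end at a training point, at a sum of training points, or elsewhere on the hyperbox that these points span. That result replaces the noisy training set by full balls around the clean points, and the score by a Taylor approximation. We remove both simplifications. For a fixed orthogonal dataset embedded in $\mathbb R^d$, we solve the training problem with $M$ Gaussian noisy samples per point, for $M\gtrsim d$ and all low noise levels simultaneously. The minimizer is unique, and its exact probability flow converges to a point of the hyperbox from every initialization. We locate this point, and show that the order $d$ is optimal. Finite sampling also changes the picture: a sum of $k$ training points is stable at noise level $\sigma$ only above a threshold $M\approx(\sigma d)^{k^2/(2k-1)}$, whose exponent is sharp.

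## 1 Introduction

A diffusion model generates a sample by following a vector field built from trained denoisers (Ho et al., 2020; Song et al., 2021). Many networks fit the same noisy training set. Whether the sample is a copy of a training point therefore depends on which network is selected, and weight decay selects one of minimal norm.

Zeno et al. (2025) analyzed the resulting dynamics for shallow ReLU networks and orthogonal data. They showed that all sums of training points are attractors, which they call *virtual training points*, and that the probability flow can also stop between them. However, their denoiser does not solve the training problem. It solves a surrogate, introduced by Zeno et al. (2023), in which the network must be constant on a $d$-dimensional ball around each clean point. They identify this assumption as a key limitation.

The gap is substantial. Covering a ball takes exponentially many samples in $d$. With fewer samples, a ReLU boundary may cut through a cluster of noisy points, which the surrogate forbids. Moreover, the flow runs down to zero noise, so a fixed error in the denoiser, however small, could change its endpoint.

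**Our Contributions.** We analyze the training problem itself, with $M$ Gaussian noisy samples per clean point.

- **The denoiser.** For $M\gtrsim d$, we prove that the minimizer is unique and give it explicitly, at all low noise levels (Theorem 4.1). For $M\le d/2$, the ball assumption is false for every radius (Proposition 4.5).
- **The flows.** We prove finite-sample versions of the three main theorems of Zeno et al. (2025), using the exact score (Theorems 4.2–4.4). Their picture is recovered when $\log(\sigma d)\ll\log M$. Otherwise, sums of too many training points are not stationary, and we find the threshold.

## 2 Setup and Earlier Results

The clean data are $N=n+1$ points in $\mathbb R^d$: the origin $x_0=0$ and $n$ orthogonal points. We choose coordinates so that $x_j=\ell_je_j$ with $\ell_j>0$ for $j\in[n]$. We split vectors as $y=(y',y'')\in\mathbb R^n\times\mathbb R^{d-n}$. The *hyperbox* is $\prod_j[0,\ell_j]\times\{0\}$, and its vertices are the sums $x_I=\sum_{j\in I}x_j$ for $I\subseteq[n]$. Constants may depend on $n$ and $\ell_1,\dots,\ell_n$, but never on $d$, $M$ or $\sigma$.

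At noise level $\sigma$, the noisy samples form the clusters
$$Y_i=\{x_i+\sigma g_{i,m}:m\in[M]\},\qquad i=0,\dots,n,$$
where the $g_{i,m}\sim\mathcal N(0,I_d)$ are independent. The same draws are used at every noise level.

The denoiser is a network of arbitrary finite width,
$$h(y)=\sum_k a_k[w_k^\top y-b_k]_++Vy+c,\qquad \|w_k\|=1.$$
Its *representation cost* $R(h)$ is the infimum of $\sum_k\|a_k\|$ over such representations. This equals the least weight-decay penalty when the biases and the skip connection are not penalized. The *min-cost* denoiser solves
$$\min_h R(h)\quad\text{s.t.}\quad h(y)=x_i\ \text{ for all } y\in Y_i \text{ and all } i.\tag{1}$$

Zeno et al. (2023, 2025) replace $Y_i$ by the ball of radius $\rho$ around $x_i$. A minimizer of that surrogate is $\sum_jH_{j,\rho}(y_j)e_j$, where
$$H_{j,\rho}(u)=\ell_j\,\mathrm{clip}\Big(\frac{u-\rho}{\ell_j-2\rho}\Big),\qquad \mathrm{clip}(u)=[u]_+-[u-1]_+.\tag{2}$$

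## 3 The Two Flows

A denoiser $h_\sigma$ gives the score estimate $(h_\sigma(y)-y)/\sigma^2$. Start the variance-exploding probability flow at noise level $\sigma_0$, and use the time $r=\log(\sigma_0/\sigma)$. The *probability flow* is then
$$\dot y=h_{\sigma_0e^{-r}}(y)-y,\qquad r\ge0,\tag{3}$$
and the generated sample is its limit as $r\to\infty$. The *score flow* keeps the noise level fixed:
$$\dot y=h_\sigma(y)-y.\tag{4}$$
A stationary point of (4) is *stable* if the vector field is differentiable there and all eigenvalues of its Jacobian have negative real part.

For the surrogate (2), Zeno et al. (2025, Theorems 4.2–4.4) prove that the stable points are the vertices and that the score flow selects the nearest one. For the probability flow, they take $\rho$ proportional to $\sigma$ and expand the score to first order in $\rho$. They then show that the flow may stop before it reaches a vertex.

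## 4 The Flows of Finite-Sample Min-cost Denoisers

### 4.1 The Min-cost Denoiser

Two radii take the place of the single radius of the surrogate. With $L=\max\{1,\sigma d\}$, define
$$\bar\rho=\sigma\sqrt{2\log M},\qquad \rho=\sigma\sqrt{2\log(M/L)},\qquad \Delta=\bar\rho-\rho,\qquad \delta=\frac{\Delta}{\bar\rho}=1-\sqrt{1-\frac{\log L}{\log M}}.$$
For $j\in[n]$, let $q_j\in\operatorname{conv}Y_j$ and $p_j\in\operatorname{conv}\bigcup_{i\ne j}Y_i$ be a closest pair of points. Put $D_j=\|q_j-p_j\|$ and $v_j=(q_j-p_j)/D_j$. Thus $v_j$ is the maximum-margin direction separating cluster $j$ from the others. We prove the following in Appendix A.

**Theorem 4.1.** *For every $\varepsilon>0$ there are $K_0,c_0>0$, depending only on $\varepsilon$ and $\ell_1,\dots,\ell_n$, with the following property. If $d\ge n$ and $M\ge K_0d$, then with probability at least $1-\varepsilon$, for all*
$$0<\sigma\le\sigma_{\max}:=c_0/\sqrt{d+\log M},$$
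*both statements below hold.*

*(a) The unique minimizer of (1) is*
$$h_\sigma(y)=\sum_{j=1}^nx_j\,\mathrm{clip}\big(v_j^\top(y-p_j)/D_j\big).\tag{5}$$

*(b) For $j\in[n]$, there is an affine function $\eta_j$ such that*
$$h_\sigma(y)_j=H_{j,\rho}\Big(y_j-\Delta\sum_{i\in[n]\setminus\{j\}}\frac{y_i}{\ell_i}+\eta_j(y)\Big),\qquad |\eta_j(y)|\le\varepsilon\big(\rho+\rho\|y'\|+\sqrt\rho\,\|y''\|\big).\tag{6}$$

The condition $\sigma\le\sigma_{\max}$ is the low-noise regime: the clusters are small compared with the distances between them.

The term in $\Delta$ has no counterpart in (2). Informally, the $j$th ramp avoids about $\sigma d$ extreme samples of $Y_0$ and $Y_j$ by tilting into the noise directions. It avoids the other clusters by tilting away from their centers. As a result, the training points inhibit one another.

### 4.2 Flow Properties

In this subsection, $\varepsilon$ is smaller than a constant and we work on the event of Theorem 4.1, at noise levels at most $\sigma_{\max}$. We decrease $c_0$ so that $L\le\sqrt M$ and $\bar\rho\le\min\{1,\min_j\ell_j/4\}$. The constant $C$ does not depend on $\varepsilon$. The proofs are in Appendix B.

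**Theorem 4.2.** *Every stable stationary point of the score flow is a vertex of the hyperbox. A vertex $x_I$ with $|I|=k$ is a stable stationary point if $k\delta<1-C\varepsilon$. It is not stationary if $k\delta>1+C\varepsilon$.*

For $k\ge1$, the inequality $k\delta<1$ is equivalent to
$$M>L^{k^2/(2k-1)}.$$
Since $\delta\le1-1/\sqrt2<1/3$, sums of at most three training points are always stable. In contrast, if $M=\Theta(d)$ and $\sigma=\sigma_{\max}$, then no sum of four nonzero training points is stationary for large $d$.

Zeno et al. (2025) observed experimentally that virtual points with more summands are less often stable. Their experiment has $n$ comparable to $d$, which is outside our regime. Still, Theorem 4.2 shows that such a loss can occur at the exact optimum.

Next, we turn to trajectories. The condition $\delta\le\varepsilon$ below holds whenever $M\ge(\sigma d)^{1/\varepsilon}$. In particular, it requires no extra samples when $\sigma\le1/d$.

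**Theorem 4.3.** *Suppose that $\delta\le\varepsilon$, and consider the score flow.*

- *If $|y_j(0)-\ell_j/2|>C\varepsilon(1+\|y(0)\|)$ for all $j\in[n]$, the flow converges to the vertex closest to $y(0)$.*
- *For Lebesgue-almost every $y(0)$, the flow converges to some vertex.*

Our main result on the dynamics requires no condition on $\delta$. Write $\bar\rho_0,\delta_0$ for the values of $\bar\rho,\delta$ at $\sigma_0$.

**Theorem 4.4.** *From every initialization, the probability flow (3) converges to a point $y(\infty)$ of the hyperbox. For all $j\in[n]$,*
$$H_{j,\bar\rho_0}\big(y_j(0)-E\big)\le y_j(\infty)\le H_{j,\bar\rho_0}\big(y_j(0)+E\big),\tag{7}$$
*where $E=C(\delta_0+\varepsilon)\bar\rho_0(1+\|y'(0)\|)+C\varepsilon\sqrt{\bar\rho_0}\,\|y''(0)\|$. In particular, call $j$ saturated if $y_j(0)\le\bar\rho_0-E$ or $y_j(0)\ge\ell_j-\bar\rho_0+E$. Then:*

- *If every $j$ is saturated, the limit is exactly the vertex closest to $y(0)$.*
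- *If $\bar\rho_0+E<y_j(0)<\ell_j-\bar\rho_0-E$ for some $j$, the limit is not a vertex. It lies on the boundary of the hyperbox if another coordinate is saturated.*

So, up to the error $E$, the whole probability flow acts as a single denoising step at the initial noise level. For the surrogate (2) with radius proportional to $\sigma$, the proof gives (7) with $E=0$. This determines the endpoint exactly in the setting of Zeno et al. (2025), with no Taylor approximation.

### 4.3 Too Few Noisy Samples

Finally, the linear dependence on $d$ cannot be improved (see Appendix B.4).

**Proposition 4.5.** *(a) Let $M\le d/2$ and let $c_0$ be small enough. With probability tending to one as $d\to\infty$, for every $\sigma\le\sigma_{\max}$, no minimizer of (1) equals $x_i$ on a neighborhood of $x_i$ for all $i$.*

*(b) Let $NM\le d+1$ and fix $\sigma>0$. Almost surely, every minimizer is affine, and its score flow has at most one stable stationary point.*

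## 5 Related Work

**Memorization in Diffusion Models.** The closest work is Zeno et al. (2025), from which we take the two flows, the hyperbox and the notion of virtual points. George et al. (2025) show that the number of noise samples per data point affects memorization. They compute learning curves for random features, whereas we optimize both layers and follow the sampler. Chen (2025) solves the denoising dynamics of a smoothed piecewise linear score in one dimension. The straight reference trajectories in Appendix B.3 are of that kind.

**Representation Costs and Exact Recovery.** The function-space view of weight decay was developed by Savarese et al. (2019) and Ongie et al. (2020). Zeno et al. (2023) solve the finite-sample problem in one dimension, and the ball surrogate for several multivariate configurations. The ramp form, and the idea of bounding the cost along the segments $[0,x_j]$, come from their work.

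We prove optimality with a dual certificate, a standard tool for sparse measures (Duval and Peyré, 2015; see Del Grande et al., 2026, for ReLU networks). Wang et al. (2022) use duality to recover planted linear and ReLU models, in some cases from $O(d)$ samples. In our problem the optimal neurons are not planted and depend on the noise. We also use the convex-hull description of maximum-margin classifiers (Bennett and Bredensteiner, 2000), and the fact that many weak noise directions act as a ridge penalty (Kobak et al., 2020).

## 6 Discussion

**Conclusions.** For a fixed orthogonal dataset, the hyperbox and its virtual points arise from the actual training problem, once the number of noisy samples is a large enough multiple of the dimension. The ball surrogate is accurate, with radius $\sigma\sqrt{2\log M}$, when $\log(\sigma d)\ll\log M$. Outside this range it misses an inhibition that limits how many training points a stable point can combine.

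**Limitations.** Our constants come from compactness arguments, so we do not quantify their dependence on the clean dataset. We do not describe the minimizer for $(d+1)/N<M<K_0d$. We treat only exactly orthogonal data, one hidden layer and low noise, and we do not analyze the training algorithm.

## Appendix A: Proof of Theorem 4.1

Write $\alpha=\bar\rho/\sigma=\sqrt{2\log M}$, $\beta=\rho/\sigma$ and $\zeta=\sigma\sqrt{d+\alpha^2}$. The noise vector of a sample is $g=(\xi,\gamma)\in\mathbb R^n\times\mathbb R^{d-n}$, and $\operatorname{avg}_i$ denotes the average over $Y_i$. Let $\Omega\subset\mathbb R^n$ consist of the unit vectors $\pm e_j$ and $\pm(e_i+e_j)/\sqrt2$ for $i\ne j$.

### A.1 Gaussian Estimates

**Lemma A.1.** *Along any sequence with $M/d\to\infty$, the following hold with probability tending to one.*

*(G1) For all pairs of samples, $\gamma^\top\tilde\gamma=d\cdot\mathbf 1\{\text{same sample}\}+O(\alpha\sqrt{d+\alpha^2})$.*

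*(G2) For all $t\in[\alpha/\sqrt2,\alpha]$ and $s\in\Omega$, each cluster has at least $Me^{-t^2/2}$ samples with $\|\xi-ts\|\le\sqrt\alpha$. It has at most $\alpha^{-2}Me^{-t^2/2}$ samples with $\|\xi\|\ge t+\sqrt\alpha$.*

*(G3) For each $i$, $\operatorname{avg}_i\|\xi\|^8=O(1)$, and $\operatorname{avg}_i(w^\top g)^2\le4$ for all unit $w$. For $F\in\{1,\xi_1,\dots,\xi_n,\|\xi\|^2-n\}$, we have $\operatorname{avg}_iF=\mathbb EF+o(1)$ and*
$$\sup_{\|w\|=1,\ \tau\ge0}\big|\operatorname{avg}_iF\,[w^\top g-\tau]_+-\mathbb E\,F\,[w^\top g-\tau]_+\big|=o(1).$$

*Proof.* (G1) follows from Bernstein's inequality and a union bound over $(NM)^2$ pairs.

For (G2), let $m=\lfloor t\rfloor$. The unit ball centered at $(m-\sqrt\alpha/2)s$ lies within $\sqrt\alpha$ of $ts$. Its Gaussian measure is at least $e^{\alpha}e^{-m^2/2}$ for large $\alpha$, so its expected count is at least $e^\alpha Me^{-m^2/2}\ge e^\alpha$. By Chebyshev's inequality, it receives at least half of its expected count, except with probability $4e^{-\alpha}$. Next let $m=\lceil t\rceil$. Then $\Pr(\|\xi\|\ge m+\sqrt\alpha/2)\le e^{-\alpha}e^{-m^2/2}$, so Markov's inequality gives the upper count, except with probability $\alpha^2e^{-\alpha}$. There are only $O(\alpha)$ values of $m$.

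In (G3), the moment claims follow from the law of large numbers and the bound $\sqrt M+\sqrt d+o(\sqrt M)$ on the norm of a Gaussian matrix. For the supremum, first restrict to $\tau\le M^{1/4}$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) remove the 1-Lipschitz map $[\cdot]_+$ at the cost of a constant factor. They bound the expected supremum by
$$C\big((\mathbb EF^2\|g\|^2)^{1/2}+M^{1/4}(\mathbb EF^2)^{1/2}\big)/\sqrt M=o(1).$$
For larger $\tau$, both terms are dominated using $|F|[w^\top g-M^{1/4}]_+$. Its expectation is $o(1)$, and so is its average, uniformly in $w$, by the same bound applied to $|F|$. ∎

The event in Lemma A.1 does not involve $\sigma$. If Theorem 4.1 failed for some $\varepsilon$, there would therefore be a sequence of instances that satisfy (G1)–(G3), have $M/d\to\infty$ and $\zeta\to0$, and violate (a) or (b). It suffices to prove (a) and (b) eventually along any sequence with the first three properties. **The rest of the argument is deterministic.** The notation $o(X)$ means a quantity bounded in absolute value by $X$ times a null sequence.

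Since $L\le\sqrt M$, we have $\beta\in[\alpha/\sqrt2,\alpha]$. Hence $\rho\asymp\bar\rho\to0$, $\sigma=o(\rho)$ and $\Delta\le\rho$. By (G2) at $t=\alpha$, every sample has $\|\xi\|\le\alpha+\sqrt\alpha$. By (G1), each cluster lies within $O(\zeta)$ of its center, and
$$\sigma^2\gamma^\top\tilde\gamma=\sigma^2d\cdot\mathbf 1\{\text{same sample}\}+o(\rho).\tag{8}$$

### A.2 The Maximum-Margin Directions

Let $Q_j$ and $P_j$ be probability measures on $Y_j$ and $\bigcup_{i\ne j}Y_i$, with barycenters $q_j$ and $p_j$. Because the pair is closest, $v_j^\top y\ge v_j^\top q_j$ on $Y_j$, with equality on the support of $Q_j$. Likewise $v_j^\top y\le v_j^\top p_j$ on the other clusters, with equality on the support of $P_j$. In particular, (5) is feasible.

**Lemma A.2.** *We have $P_j(Y_i)=\Delta\ell_j/\ell_i^2+o(\rho)$ for $i\notin\{0,j\}$, and*
$$q_j'=(\ell_j-\rho)e_j+o(\rho),\qquad p_j'=\rho e_j+\Delta\sum_{i\notin\{0,j\}}\frac{\ell_j}{\ell_i}e_i+o(\rho),\qquad\|p_j''\|+\|q_j''\|=o(\sqrt\rho).$$

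*Proof.* Drop the index $j$ from $p,q,v,D,P,Q$. The clusters shrink to their centers, and $0$ is the unique point of $\operatorname{conv}\{x_i:i\ne j\}$ closest to $x_j$. Hence $\|p\|\to0$, $\|v-e_j\|\to0$, $D\to\ell_j$ and $P(Y_0)\to1$.

Let $\lambda(y)$ be the mass of the sample $y$ under $P+Q$. Set $\tilde\xi=-\xi_j$ on $Y_j$ and $\tilde\xi=\xi_j$ elsewhere. Define $t_j=v^\top(x_j-q)/\sigma$, and $t_i=v^\top(p-x_i)/\sigma$ for $i\ne j$. By (8), $Dv''^\top y''=\pm\sigma^2d\,\lambda(y)+o(\rho)$, with the plus sign on $Y_j$. The margin conditions thus become
$$\tilde\xi-\sigma d\,\lambda(y)/D\le t_i+o(\alpha)\quad\text{on }Y_i,\qquad\text{with equality up to }o(\alpha)\text{ if }\lambda(y)>0.\tag{9}$$

*The clusters $i\in\{0,j\}$.* By (G2), at least $L$ samples have $\tilde\xi\ge\beta-\sqrt\alpha$. One of them has $\lambda\le1/L$, so $t_i\ge\beta-o(\alpha)$. The equality in (9) then gives $\sigma d\lambda=O(\alpha)$, and hence $\lambda=O(\alpha/L)$.

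By (G2) again, the samples with $\|\xi\|\ge\beta+\sqrt\alpha$ carry mass $O(1/\alpha)$. Applying (9) to any other support point gives $t_i=\beta+o(\alpha)$. Every support point therefore has $\tilde\xi\ge\beta-o(\alpha)$. It follows that, outside a set of mass $o(1)$,
$$\xi=\pm\beta e_j+o(\alpha)\quad\text{and}\quad\sigma d\lambda=o(\alpha),\tag{10}$$
with the minus sign on $Y_j$. On the exceptional set, $\xi$ and $\sigma d\lambda$ are $O(\alpha)$.

*The clusters $i\notin\{0,j\}$.* Put $\pi_i=P(Y_i)$. Since $Dv^\top e_i=-\pi_i\ell_i+O(\rho)$, we have $\sigma t_i=\pi_i\ell_i^2/D+O(\rho)$. If $\pi_i>0$, then (9) gives $t_i\le\alpha+o(\alpha)$. Thus $\pi_i=O(\rho)$.

Together with (10), this gives the formula for $q'$, and also $p'=\rho e_j+\sum_i\pi_i\ell_ie_i+o(\rho)$. Consequently,
$$\sigma t_i=\sigma t_0-\ell_iv^\top e_i=\rho+\pi_i\ell_i^2/\ell_j+o(\rho).$$
On $Y_i$ we have $\sigma d\lambda\le\sigma d\pi_i=O(\sigma^2d\,\alpha)=o(\alpha)$. Some sample has $\tilde\xi\ge\alpha-\sqrt\alpha$, so (9) gives $t_i\ge\alpha-o(\alpha)$. If $\pi_i>0$, then $\sigma t_i=\bar\rho+o(\rho)$, which is the formula for $\pi_i$. If $\pi_i=0$, the lower bound on $t_i$ forces $\Delta=o(\rho)$, and the formula holds again.

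Finally, (8) and the bounds on $\sigma d\lambda$ give
$$\|p''\|^2+\|q''\|^2=\sigma\sum_y\lambda(y)\cdot\sigma d\lambda(y)+o(\rho)=o(\rho).\qquad∎$$

The lemma implies
$$D_j=\ell_j-2\rho+o(\rho),\quad v_j'=e_j-\Delta\sum_{i\notin\{0,j\}}\frac{e_i}{\ell_i}+o(\rho),\quad\|v_j''\|=o(\sqrt\rho),\quad v_j^\top p_j=\rho+o(\rho).\tag{11}$$
The $j$th coordinate of (5) is $H_{j,\rho}$ evaluated at $\rho+(\ell_j-2\rho)v_j^\top(y-p_j)/D_j$. So (11) proves part (b) for the function (5).

It remains to prove part (a). We will construct an $\mathbb R^n$-valued linear functional $\Lambda$ of the sample values that vanishes on affine functions. It will have norm less than one on every neuron except the $2n$ neurons of (5).

### A.3 A Limiting Certificate

Consider a neuron $f=[z]_+$, where $z(y)=w^\top y-b$ and $\|w\|=1$. Replacing $z$ by $-z$ changes $f$ by an affine function, so we always take $b\ge0$.

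Let $\theta_i=\Pr(z(x_i+\sigma g)>0)$ for a standard Gaussian $g$. Let $\mu_j$ be the fraction of the segment $[0,x_j]$ on which $z>0$, so that $w_j\mu_j=f(x_j)/\ell_j$. Define
$$\Lambda_j^\circ=w_j(2\mu_j-\theta_0-\theta_j),\quad j\in[n],\qquad\text{and}\qquad\tilde x_i=x_i'-\frac1N\sum_{k=0}^nx_k'.$$

**Lemma A.3.** *(i) We have $|\Lambda^\circ_j|\le|w_j|$ for all $j\in[n]$.*

*(ii) Suppose that $\sigma\to0$ and $\|\Lambda^\circ\|\to1$. Along a subsequence, $w'$ tends to a unit vector $w^*$ with nonnegative entries, and one of the following holds:*

- *Lower type: $b\to0$ and $\Lambda^\circ\to w^*$.*
- *Upper type: $b\to b^*>0$, $\ell_jw_j^*\in\{0,b^*\}$ for all $j$, and $\Lambda^\circ\to-w^*$.*

*(iii) There are constants $\kappa,c_1>0$ such that the following holds. If $\sigma\le\kappa$, $|z(x_i)|\le\kappa$, and a unit vector $u$ satisfies $\|u-\Lambda^\circ\|\le\kappa\sum_k\|\tilde x_k\|$, then $u^\top\tilde x_i\le-c_1$.*

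*Proof.* (i) Assume $w_j\ne0$. If $z(x_j/2)\ge0$, both $2\mu_j$ and $\theta_0+\theta_j$ lie in $[1,2]$. Otherwise both lie in $[0,1]$.

(ii) Pass to limits $w^*$ and $b^*\in[0,\infty]$. By (i), $w^*$ is a unit vector, and $|2\mu_j-\theta_0-\theta_j|\to1$ whenever $w_j^*\ne0$. Fix such a $j$, and note that $\theta_0\le1/2$.

If $\ell_jw_j^*<b^*$, then $\mu_j,\theta_j\to0$, which is impossible. So $w_j^*>0$ and $b^*<\infty$. If $b^*=0$, then $\mu_j,\theta_j\to1$, so $2\mu_j-\theta_0-\theta_j$ must tend to $+1$. If $b^*>0$, then $\theta_0\to0$. In that case $\ell_jw_j^*>b^*$ would give $\theta_j\to1$ and $\lim\mu_j\in(0,1)$, which is impossible. Hence $\ell_jw^*_j=b^*$ and $\mu_j\to0$, and the limit is $-1$.

(iii) In both types, the hyperplane $\{w^{*\top}y'=b^*\}$ supports the simplex $\operatorname{conv}\{x_k'\}$, and $\lim\Lambda^\circ$ is its inward unit normal. Let $2c_1$ be the distance from the centroid to the boundary of the simplex. Every $x_i$ on the hyperplane then satisfies $\tilde x_i^\top\lim\Lambda^\circ\le-2c_1$. So there can be no sequence of counterexamples with $\kappa\to0$. ∎

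### A.4 Construction of the Certificate

First consider a function that agrees on each $Y_i$ with an affine function $f_i$. We want $\Lambda$ to take the value $T\in\mathbb R^n$ on it, where
$$T_j=\frac2{D_j}(f_j-f_0)\Big(\frac{p_j+q_j}2\Big)-\sum_{i\notin\{0,j\}}c_{ij}\ell_j^2\;e_j^\top(I-v_iv_i^\top)\nabla(f_i-f_0),\qquad c_{ij}=\frac{\Delta(\ell_i+\ell_j)}{2\ell_i^2\ell_j^2}.\tag{12}$$
The sum will compensate for the inhibition in (11). Let $\Pi_0=I_n$, and $\Pi_i=e_ie_i^\top\in\mathbb R^{n\times n}$ for $i\ge1$. Collecting terms,
$$T=\sum_{i=0}^n\big(A_i^0f_i(x_i)+A_i^1\nabla f_i\big),\qquad A_i^0=O(1),\qquad A_i^1=-[\Pi_i\ \ 0]+o(1).$$

We need two ingredients to extend $T$ to all functions.

**A penalty measure.** For $s\in\Omega$, let $\nu_{i,s}$ be uniform on the samples of $Y_i$ with $\|\xi-\beta s\|\le\sqrt\alpha$. There are at least $L$ of them. The barycenter $\bar y$ of $\nu_{i,s}$ satisfies $\bar y'=x_i'+\rho s+o(\rho)$ and, by (8), $\|\bar y''\|^2\le\sigma^2d/L+o(\rho)=o(\rho)$. Put
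$$\nu=\sum_j(P_j+Q_j)+\sum_{i,s}\nu_{i,s},\qquad B=\zeta^{-1/2}.$$
The mass of $\nu$ is bounded, $B\to\infty$, and $B\zeta\to0$.

**Safe samples.** Call a sample *safe* if $|v_l''^\top\gamma|\le1$ for all $l\in[n]$. By (G3) and (11), only an $o(1)$ fraction of each cluster is unsafe. By Hölder's inequality, the approximations in (G3) remain valid with the factor $\mathbf 1_{\rm safe}$ inside the averages.

Since $|u|=2[u]_+-u$, this gives $\operatorname{avg}_i\mathbf 1_{\rm safe}|w^\top g-\tau|\ge c\|(w,\tau)\|$ for all $(w,\tau)\in\mathbb R^{d+1}$. The left side is the support function, at $(w,-\tau)$, of the convex set
$$\{(\operatorname{avg}_i\chi g,\ \operatorname{avg}_i\chi):\ |\chi|\le\mathbf 1_{\rm safe}\}.$$
So this set contains a ball of radius $c$ about the origin. Any error of size $o(1)$ in these two moments can therefore be corrected by weights of size $o(1)$ on the safe samples.

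Now define
$$\Lambda(f)=\sum_{i=0}^n\Big(\frac1\sigma\operatorname{avg}_iW_if+B\tilde x_i\int_{Y_i}f\,d\nu\Big),\qquad W_i=\mathbf 1_{\rm safe}\big(-\Pi_i\xi+\kappa(\|\xi\|^2-n)\tilde x_i+\chi_i\big),$$
where $\chi_i:Y_i\to\mathbb R^n$ is chosen so that
$$\operatorname{avg}_iW_i=\sigma\big(A_i^0-B\nu(Y_i)\tilde x_i\big),\qquad\operatorname{avg}_iW_ig^\top=A_i^1-B\tilde x_i\int_{Y_i}(y-x_i)^\top d\nu.$$
With $\chi_i=0$, these equations hold up to $o(1)$, by (G3) and $B\zeta\to0$. Hence they can be solved exactly with $\sup\|\chi_i\|=o(1)$. They say precisely that $\Lambda=T$ on functions that are affine on each cluster. In particular, $\Lambda$ vanishes on affine functions.

### A.5 Bounding the Certificate

**Lemma A.4.** *Eventually, every neuron $f$ with $\|\Lambda(f)\|\ge1$ has $w=v_l$ and $b\in\{v_l^\top p_l,v_l^\top q_l\}$ for some $l$, and it satisfies $\|\Lambda(f)\|=1$.*

*Proof.* Take any sequence of neurons with $\|\Lambda(f)\|\ge1$. It suffices to prove the conclusion along a subsequence. We may assume that $S=\{j:z(x_j)>0\}\subseteq[n]$ is fixed.

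On $Y_i$, write $f=f_i+\psi$. Here $(f_i,\psi)=(z,[-z]_+)$ if $i\in S$, and $(f_i,\psi)=(0,[z]_+)$ otherwise. With $\tau_i=|z(x_i)|/\sigma$, we have
$$\Lambda(f)=T+\Lambda(\psi),\qquad\psi=\sigma[\mp w^\top g-\tau_i]_+\ \text{ on }Y_i,$$
with the minus sign for $i\in S$. Put $\vartheta=\int\psi\,d\nu$, so that $0\le\vartheta=O(\zeta)$. This quantity measures how far the neuron cuts into the clusters.

**Step 1: the hyperplane avoids the bulk of every cluster.** Let $\varphi$ be the standard normal density. Gaussian integration by parts gives
$$\mathbb E\,\xi[w^\top g-\tau]_+=w'\Pr(w^\top g>\tau),\qquad\mathbb E(\|\xi\|^2-n)[w^\top g-\tau]_+=\|w'\|^2\varphi(\tau).$$
Also, $T_j=2w_j\mu_j-w_j\mathbf 1_{j\in S}+o(1)$. So (G3) and $B\vartheta\to0$ give
$$\Lambda(f)=\Lambda^\circ+\kappa\|w'\|^2\sum_i\varphi(\tau_i)\tilde x_i+o(1).$$

Let $u=\Lambda(f)/\|\Lambda(f)\|$. Since $\|\Lambda^\circ\|\le1\le\|\Lambda(f)\|$ and $\varphi<0.4$, eventually
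$$\|u-\Lambda^\circ\|\le2\|\Lambda(f)-\Lambda^\circ\|\le\kappa\sum_k\|\tilde x_k\|.$$
By Lemma A.3(iii), $u^\top\tilde x_i\le-c_1$ whenever $|z(x_i)|\le\kappa$. For the other $i$, we have $\varphi(\tau_i)\to0$. Therefore
$$1\le u^\top\Lambda(f)\le\|\Lambda^\circ\|-\kappa c_1\|w'\|^2\sum_i\varphi(\tau_i)+o(1).$$
It follows that $\|\Lambda^\circ\|\to1$, that $\|w'\|\to1$, and that every $\tau_i\to\infty$. In particular, $T=\Lambda^\circ+o(1)$.

Pass to the subsequence of Lemma A.3(ii). Then $\operatorname{supp}w^*\subseteq S$, because $T_j\to0$ for $j\notin S$. In the upper type, the two sets are equal.

**Step 2: cutting a cluster is penalized.** If $\psi$ is not identically zero on $Y_i$, then $|z(x_i)|=O(\zeta)$, so $u^\top\tilde x_i\le-c_1$. On such a cluster,
$$u^\top W_i\le\mathbf 1_{\rm safe}\big(\|\xi\|+C-\kappa c_1\|\xi\|^2\big)\le C'\,\mathbf 1_{\rm safe}\mathbf 1\{\|\xi\|\le R_0\}$$
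for some constants $C'$ and $R_0$.

Let $\omega$ be the distance from $w''$ to the set $\{tv_l'':|t|\le1,\ l\in[n]\}$, and let $\tilde w$ be a closest point of this set. On a safe sample with $\|\xi\|\le R_0$,
$$\frac\psi\sigma\le\Big[|(w''-\tilde w)^\top\gamma|-(\tau_i-R_0-1)\Big]_+\le\frac{((w''-\tilde w)^\top\gamma)^2}{\tau_i-R_0-1}.$$
Averaging with (G3), and using $\tau_i\to\infty$, we obtain
$$1\le\|\Lambda(f)\|\le\|T\|+o(\omega^2)-c_1B\vartheta.\tag{13}$$
Since $\|T\|^2\ge2\|T\|-1$, this implies
$$\|T\|^2\ge1+2c_1B\vartheta-o(\omega^2).\tag{14}$$

We also record a margin bound. On $Y_i$, we have $z\le\psi$ if $i\notin S$, and $-z\le\psi$ if $i\in S$. Integrating against $\nu_{i,s}$ and using $\Omega=-\Omega$ gives
$$|z(x_i)|\ge\rho\max_{s\in\Omega}s^\top w^*-\vartheta-o(\rho+\|w''\|^2).\tag{15}$$

Finally, substituting Lemma A.2 into (12) gives
$$T_j=\mathbf 1_{j\in S}\Big(\frac{\ell_jw_j-2b}{\ell_j-2\rho}+G_j\Big)+o(\rho+\|w''\|^2),\qquad G_j=\sum_{i\in S\setminus\{j\}}\Big(\frac{\Delta w_i^*}{\ell_i}-c_{ij}\ell_j^2w_j^*\Big).\tag{16}$$
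The coefficients $c_{ij}$ were chosen so that
$$\sum_{j\in S}w_j^*G_j=-\sum_{i,j\in S,\ i<j}c_{ij}(\ell_iw_i^*-\ell_jw_j^*)^2.\tag{17}$$
This is at most zero, and it equals zero in the upper type.

**Step 3: $w^*$ has only one nonzero entry.** Suppose that it has at least two. Then $m_*=\max_{s\in\Omega}s^\top w^*$ is at least every entry of $w^*$, and is strictly larger than the second largest entry. Hence
$$\sum_jw_j^*(m_*-w_j^*)/\ell_j>0.\tag{18}$$

For $j\in S$, put $b_j=b=|z(x_0)|$ in the lower type, and $b_j=z(x_j)$ in the upper type. Let $Z=\rho+\|w''\|^2+\sum_{j\in S}b_j$, which tends to zero. With the plus sign for the lower type and the minus sign for the upper type, (16) reads
$$\pm T_j=w_j-\frac{2(b_j-\rho w_j^*)}{\ell_j}\pm G_j+o(Z),\qquad j\in S.$$
Square, sum, and use (17) to get
$$\|T\|^2\le1-\|w''\|^2-4\rho\sum_{j\in S}\frac{w_j^*(m_*-w_j^*)}{\ell_j}-4\sum_{j\in S}\frac{w_j^*(b_j-m_*\rho)}{\ell_j}+o(Z).$$
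By (15), $b_j-m_*\rho\ge|b_j-m_*\rho|-2\vartheta-o(Z)$. Each value $b_j$ with $j\in S$ also occurs at an index in $\operatorname{supp}w^*$. Together with (18), this yields
$$\|T\|^2\le1-cZ+O(\vartheta),$$
where $c>0$ is fixed along the subsequence. This contradicts (14), because $\omega^2\le Z$, $Z>0$ and $B\to\infty$.

So $w^*=e_l$ for some $l$. Drop the index $l$ from $v,p,q,D,P,Q$, and put $\hat w=w-(v^\top w)v$. Then
$$\|\hat w\|\to0,\qquad(v^\top w)^2=1-\|\hat w\|^2,\qquad\omega\le\|\hat w''\|,\qquad\|w''\|^2\le2\|\hat w''\|^2+o(\rho).$$
The first term of $T_l$ in (12) equals
$$\frac{z(p)+z(q)}D=v^\top w+\frac{2z(p)}D=-v^\top w+\frac{2z(q)}D.\tag{19}$$

**Step 4: $S=\{l\}$.** Suppose that $|S|\ge2$. Then we are in the lower type.

We first bound $T_l$. On the support of $P$ we have $v^\top(y-p)=0$, and hence $z(y)=z(p)+O(\|\hat w\|)$. By Lemma A.2, the $P$-mass $\pi$ of the clusters in $S$ is $O(\Delta)+o(\rho)$. On the remaining clusters, $z\le\psi$. Thus
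$$z(p)=\int z\,dP\le\vartheta+\pi\big(z(p)+O(\|\hat w\|)\big),$$
and so $z(p)\le2\vartheta+o(\Delta+\rho\|\hat w\|)$. The sum subtracted from $T_l$ in (12) is at least $c\Delta$, because $S\setminus\{l\}$ is nonempty. Since $T_l\to1$, (19) gives
$$T_l^2\le1-\|\hat w\|^2-c\Delta+O(\vartheta)+o(\rho\|\hat w\|).\tag{20}$$

For $j\notin S$, (12) gives $T_j=O(\Delta)$, so $T_j^2=o(\Delta)$.

For $j\in S\setminus\{l\}$, we have $|\ell_jw_j-2b|=\ell_jw_j-2\min\{b,z(x_j)\}$. Also $w_j\to0$, and $w_j\le|\hat w_j|+o(\rho)$ by (11). So (15) and (16) give
$$|T_j|\le|\hat w_j|-c\rho+O(\Delta+\vartheta)+o(\|\hat w''\|^2).$$
This has two consequences:
$$\rho=O(\|\hat w\|+\Delta+\vartheta),\qquad T_j^2\le[\,|\hat w_j|-c\rho\,]_+^2+o(\Delta+\vartheta+\|\hat w''\|^2).\tag{21}$$

Put $X=\|\hat w\|\min\{\|\hat w\|,\rho\}$. For $x\ge0$ we have $x^2-[x-c\rho]_+^2\ge x\min\{x,c\rho\}$. One of $|\hat w_1|,\dots,|\hat w_n|,\|\hat w''\|$ is at least $\|\hat w\|/\sqrt N$, so
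$$\|\hat w\|^2-\sum_{j\in S\setminus\{l\}}[\,|\hat w_j|-c\rho\,]_+^2\ge\tfrac12\|\hat w''\|^2+c'X.$$
Moreover, $\rho\|\hat w\|=O(X+\Delta+\vartheta)$. This is immediate if $\rho\le\|\hat w\|$, and otherwise follows from the first part of (21). Adding the bounds on all the $T_j^2$, we obtain
$$\|T\|^2\le1-c''\big(\|\hat w''\|^2+X+\Delta\big)+O(\vartheta).$$
By (14), eventually $\hat w=0$ and $\Delta=\vartheta=0$. Since $\rho>0$, this contradicts (21).

**Step 5: identifying the neuron.** Now $S=\{l\}$. By (12), $T_j=O(\Delta\|\hat w\|)$ for $j\ne l$. By (19), $|T_l|=v^\top w+2m/D$, where $m=\max\{z(p),-z(q)\}$. Integrating $z\le\psi$ against $P$, and $-z\le\psi$ against $Q$, shows that $m\le\vartheta$. Since $|T_l|\to1$,
$$\|T\|^2=1-(1-o(1))\|\hat w\|^2+(4/\ell_l+o(1))\,m.$$
Comparing with (14), we eventually have
$$(4/\ell_l+o(1))\,m\ge\tfrac12\|\hat w\|^2+2c_1B\vartheta.$$
As $m\le\vartheta$ and $B\to\infty$, this forces $\vartheta=m=0$ and $\hat w=0$. So $w=v$, and the hyperplane passes through $p$ or $q$. Finally, (13) gives $\|\Lambda(f)\|\le\|T\|=1$. ∎

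### A.6 Optimality and Uniqueness

Let $h$ be feasible for (1). Merge the neurons that share a hyperplane, which does not increase the cost. The remaining coefficients are determined by the jumps of the Jacobian of $h$. Hence $R(h)=\sum_k\|a_k\|$ for the merged neurons $f_k$.

The coordinate $h_j$ equals $\ell_j$ on $Y_j$ and $0$ on the other clusters. By (12) and Lemma A.4,
$$\sum_j\frac{2\ell_j}{D_j}=\sum_j\Lambda_j(h_j)=\sum_ka_k'^\top\Lambda(f_k)\le\sum_k\|a_k\|.$$
The left side is the cost of (5), so (5) is optimal. By Lemma A.4, equality forces
$$h(y)=Vy+c+\sum_j\Big(a_j^-[v_j^\top(y-p_j)]_++a_j^+[v_j^\top(y-q_j)]_+\Big).$$
Each cluster affinely spans $\mathbb R^d$, by the lower bound on the support function in Appendix A.4. All these neurons vanish on $Y_0$, so $V=0$ and $c=0$. On $Y_j$, only the $j$th pair contributes, which forces $a_j^-=-a_j^+=x_j/D_j$. This proves Theorem 4.1. ∎

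## Appendix B: Proofs of the Remaining Results in Section 4

The vector $q_j-p_j$ is the least-norm point of a polytope that varies continuously with $\sigma$. Also, $v_j^\top p_j$ is the maximum of $v_j^\top y$ over the clusters other than $Y_j$. So $h_\sigma(y)$ is continuous in $\sigma$, and by (6) it is uniformly Lipschitz in $y$. Both flows are therefore well defined.

Since $h_\sigma$ takes values in the hyperbox, both flows satisfy
$$y''(r)=e^{-r}y''(0),\qquad\|y'(r)\|\le C+e^{-r}\|y'(0)\|.\tag{22}$$
Rescaling the argument of (6) about $\ell_j/2$, by the factor $(\ell_j-2\bar\rho)/(\ell_j-2\rho)=1-O(\Delta)$, gives
$$h_\sigma(y)_j=H_{j,\bar\rho}\big(y_j+\bar\eta_j(y)\big),\qquad|\bar\eta_j(y)|\le C(\delta+\varepsilon)\bar\rho(1+\|y'\|)+\varepsilon\sqrt{\bar\rho}\,\|y''\|.\tag{23}$$

### B.1 Proof of Theorem 4.2

At a point where $h_\sigma$ is differentiable, let $J$ be the set of ramps that are in their sloped part. The rows of the Jacobian of $h_\sigma$ outside $J$ vanish, so the eigenvalues of its $J\times J$ block are eigenvalues of the whole matrix. By (6), each diagonal entry of this block is at least $\ell_j(1-\varepsilon\rho)/(\ell_j-2\rho)>1$.

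If $J\ne\emptyset$, the trace shows that some eigenvalue has real part greater than one. A stable stationary point therefore has $J=\emptyset$, and then $y=h_\sigma(y)$ is a vertex.

At $x_I$, the argument in (6) for $j\notin I$ is $-k\Delta+O(\varepsilon\rho)<\rho$. For $j\in I$, the argument minus $\ell_j-\rho$ equals
$$\rho-(k-1)\Delta+O(\varepsilon\rho)=\bar\rho\,\big(1-k\delta+O(\varepsilon)\big).$$
If this is positive for all $j\in I$, then $h_\sigma\equiv x_I$ near $x_I$, so $x_I$ is stable. If it is negative, then $h_\sigma(x_I)_j<\ell_j$, so $x_I$ is not stationary. ∎

### B.2 Proof of Theorem 4.3

By (22) and (23), $|\bar\eta_j(y(r))|\le E_1+E_2e^{-r}$, where $E_1=O(\varepsilon\bar\rho)$ and $E_2=O(\varepsilon\|y(0)\|)$. Put $u=y_j+E_1+E_2e^{-r}$. Since $H_{j,\bar\rho}$ is nondecreasing,
$$\dot u\le H_{j,\bar\rho}(u)-u+E_1.$$
For $u\in[\bar\rho,\ell_j/2]$, the right side is at most $E_1-(2\bar\rho/\ell_j)(\ell_j/2-u)$.

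Suppose that $y_j(0)<\ell_j/2-C\varepsilon(1+\|y(0)\|)$, with $C$ large enough. Then this bound is negative on the compact interval $[\bar\rho,\max\{\bar\rho,u(0)\}]$. So $u$ enters $(-\infty,\bar\rho]$ in finite time and stays there. From then on, $h_\sigma(y)_j=0$ and $y_j\to0$. Reflection about $\ell_j/2$ handles the other side, which proves the first claim.

For the second claim, apply this coordinatewise criterion at later starting times. By (22), for each $j$ there are two possibilities. Either $h_\sigma(y)_j$ is eventually equal to $0$ or $\ell_j$, or $y_j$ eventually stays within $O(\varepsilon)$ of $\ell_j/2$, where its ramp is affine. So every trajectory eventually solves one of finitely many affine ODEs.

If the second possibility occurs for some $j$, the matrix of this ODE has an eigenvalue with positive real part, as in Appendix B.1. Its bounded solutions then lie in a proper affine subspace. The flow maps are bi-Lipschitz, so the initial points that reach one of these subspaces at an integer time form a null set. All other trajectories converge to a vertex. ∎

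### B.3 Proof of Theorem 4.4

Fix $j$, and write $H_r=H_{j,\bar\rho_0e^{-r}}$. Given $u_0\in\mathbb R$, define the reference trajectory
$$u(r)=H_0(u_0)+e^{-r}\big(u_0-H_0(u_0)\big).$$
We claim that $H_r(u(r))=H_0(u_0)$ for all $r\ge0$. This is immediate in the two flat parts of the ramp. In the sloped part, $H_{j,\varrho}(u)=a$ is equivalent to $u-a=\varrho(1-2a/\ell_j)$, and both sides scale by $e^{-r}$. The claim follows, and it implies $\dot u=H_r(u)-u$.

The quantity $\delta$ is nondecreasing in $\sigma$. So (22) and (23) give $|\bar\eta_j(y(r))|\le Ee^{-r}$ along the probability flow. Hence
$$\dot y_j\le H_r(y_j+Ee^{-r})-y_j.$$
Take $u_0=y_j(0)+E$. The function $u(r)-Ee^{-r}$ satisfies this relation with equality, and it starts at $y_j(0)$. Scalar comparison gives $y_j(r)+Ee^{-r}\le u(r)$. Together with the symmetric lower bound, we obtain for all $r\ge0$
$$H_0(y_j(0)-E)\le h_{\sigma_0e^{-r}}(y(r))_j\le H_0(y_j(0)+E).\tag{24}$$

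Now restart the flow at time $r_1$. The corresponding value of $E$ tends to zero as $r_1\to\infty$, and every $H_r$ is 2-Lipschitz. By (24), the denoiser output $h_{\sigma_0e^{-r}}(y(r))$ is therefore Cauchy, and it converges to a point of the hyperbox. By (3), $y(r)$ has the same limit. Letting $r\to\infty$ in (24) proves (7), and the two consequences follow from (2). ∎

### B.4 Proof of Proposition 4.5

(a) Suppose that $h$ equals $x_i$ near every $x_i$. Along the segment $[0,x_j]$, the slope of $h_j$ starts at zero, ends at zero, and has average one. Its total variation is therefore at least two. Neuron $k$ contributes at most $|a_{k,j}||w_{k,j}|$ to this variation. Summing over $j$ and using the Cauchy–Schwarz inequality gives $R(h)\ge2n$.

We now construct a cheaper interpolant. Let $u_j\in\mathbb R^{d-n}$ be the least-norm solution of the $M$ equations $u_j^\top\gamma=-\xi_j$, one for each sample of $Y_j$. By rotational invariance, $\|u_j\|^2$ is distributed as a ratio $\chi^2_M/\chi^2_{d-n-M+1}$ of independent chi-squared variables. With probability tending to one, $\|u_j\|^2\le2$ for all $j$, and $\|g\|\le2\sqrt d$ for all samples.

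On this event, the linear function $y_j+u_j^\top y''$ equals $\ell_j$ on $Y_j$ and is at most $4c_0$ on the other clusters. So the network
$$\sum_j\frac{x_j}{\ell_j-4c_0}\big[y_j+u_j^\top y''-4c_0\big]_+$$
is feasible. Its cost is at most $\sqrt3\sum_j\ell_j/(\ell_j-4c_0)$, which is less than $2n$ for small $c_0$.

(b) The $NM\le d+1$ samples are almost surely affinely independent. An affine map then interpolates them at zero cost, so every minimizer is an affine map $Vy+c$. If there is a stable stationary point, then $V-I$ is invertible, and there is no other stationary point. ∎
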